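\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title[ABC with a symmetric distance]{The optimal order of the acceptance probability for approximate Bayesian computation with a symmetric distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

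\begin{abstract}
We study rejection Approximate Bayesian Computation (ABC) when the acceptance rule is symmetric in the observed and the simulated data, as it is for every summary statistic, distance and threshold fixed in advance. Consider $n$ independent observations from a regular smooth model with $m$ parameters in a compact cube, subject to a constant rank condition. Let the tolerance $\delta$ be small, but at least a fixed power of $1/n$. If the relative entropy error is at most $\delta$ for every data set on which the algorithm can accept, then the best possible mean acceptance probability is, up to constants,
\[
n^{-m/2}\prod_{j\geq1}\min(1,n^{j-1}\delta)^{d_j/4},
\]
where $d_j$ counts the new directions among the $j$-th derivatives of the log-likelihood. Ellipses in suitable statistics attain this order. At tolerance $n^{-b}$ the optimal cost is therefore a power of $n$. Its exponent grows linearly in $b$ for exponential families and at least quadratically for every other model in this class. For exponential families we also find the order of the gain of the best distance over the Euclidean ball, with the error measured in averaged total variation. An example shows that symmetry cannot be dropped.
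\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much can be gained in rejection ABC by choosing the distance well. For regular parametric models and symmetric acceptance rules, we answer the question up to a constant factor.

Rejection ABC draws $\theta$ from the prior, simulates a data set $y$, and keeps $\theta$ with a probability $K(x,y)$ that reflects how close $y$ is to the observed data $x$. The kept values follow an approximation $P_x^K$ of the posterior $P_x$. The expected number of simulations per kept value is the reciprocal of the acceptance probability. Many ways of measuring closeness have been proposed, including learned summaries \cite{FP}, adaptive and learned distances \cite{Prangle,WangNott}, and distances between empirical measures \cite{Bernton}.

Spiliopoulos \cite{Spil} compares such choices through the relative entropy
\[
H(P_x|P_x^K)=\int\log\frac{dP_x}{dP^K_x}\,dP_x .
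\]
For a $q$-dimensional sufficient statistic and an elliptical acceptance region, he shows that this error is of fourth order in the semi-axes. A tolerance $\delta$ can thus be met with an acceptance probability of order $\delta^{q/4}$. In his simulations, the gain of the optimized ellipse over the ball first grows with the sample size $n$ and then appears to level off. He closes by asking for a quantitative account of the effect of the distance as $n$ grows.

Most existing theory analyzes a given statistic and a given shape of kernel. Small thresholds are treated in \cite{Blum,BVW,BCG}, and large samples in \cite{FMRR,LF1,LF2}, where the critical threshold scale $n^{-1/2}$ is identified. Nguyen \cite{Nguyen} obtains simulation budgets that are sufficient for minimax contraction. Bansal, Sharma Poudel and Scott \cite{BPS} prove converses over all summaries, but for the information rate of a summary: bounded posterior error requires $\frac m2\log n-O(1)$ nats. We know of no earlier bound on the acceptance probability that holds over all distances and is sharp in both $n$ and $\delta$.

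All distances have symmetry in common, so we study the problem
\begin{equation}\label{Eq:Problem}
\begin{gathered}
\text{maximize the mean acceptance probability over symmetric }K,\\
\text{subject to }H(P_x|P_x^K)\leq\delta\text{ for every $x$ at which $P_x^K$ is defined.}
\end{gathered}
\end{equation}
The kernel may depend on the full data, on the model, and on $n$ and $\delta$. It need not be continuous.

We obtain three results. First, the exponent $q/4$ cannot be improved by any symmetric kernel, in any model in which $q$ posterior expectations of bounded functions have a square integrable joint density (Proposition \ref{P:ModelFree}).

Second, and this is the main result, we solve (\ref{Eq:Problem}) up to constants (Theorem \ref{T:Main}). The data are independent observations from a regular smooth model on a compact cube that satisfies a constant rank condition, and $n^{-b}\leq\delta\leq\delta_0$ with $b$ arbitrary but fixed. The optimal value has the order
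\begin{equation}\label{Eq:A}
A(n,\delta)=n^{-m/2}\prod_{j\geq1}\min(1,n^{j-1}\delta)^{d_j/4}.
\end{equation}
Here $d_1=m$, and $d_2,d_3,\dots$ are the numbers of curvature directions of successive orders, in the sense of \cite{Efron,Amari}. For the Cauchy location family and integer $b$, the best distance needs of order $n^{1/2+b(b+1)/8}$ simulations per draw to reach relative entropy $n^{-b}$. Every model in our class that is not an exponential family is at least this expensive. This is a computational counterpart of the Pitman--Koopman--Darmois theorem \cite{Koopman}.

Third, for exponential families in the same setting, we compare the best distance with the Euclidean ball (Proposition \ref{P:Ball}). With the error measured in averaged total variation, the gain has the order $\prod_{j\geq2}\min(n^{j-1},1/\delta)^{d_j/4}$. It is bounded for full families, such as the normal family simulated in \cite{Spil}. For curved families it grows with $n$ and levels off at $n\approx1/\delta$.

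The proof of the bound over all distances starts from the observation that a symmetric kernel defines a reversible Markov chain on data sets. The ABC error is the generator of this chain applied to the posterior. We combine the identity for exchangeable pairs familiar from Stein's method \cite{Stein} with a Markov chain form of Kato's inequality \cite{BP}. The latter lets us pass from the posterior to its logarithm, where the different scales in (\ref{Eq:A}) separate. The matching construction uses derivatives of the log-likelihood as statistics. That idea goes back to Fisher \cite{Fisher}, and their higher order sufficiency is classical \cite{Michel,Suzuki}. The fourth order cancellation on an ellipse is the one in \cite{BVW,Spil}.

The results have a definite scope. A rule that is retuned to each observed data set, such as a quantile threshold or the data-dependent semi-axes of \cite{Spil}, is in general not symmetric and is not covered. Section \ref{S:Circle} shows that the bound can fail without symmetry. We do not treat regression adjustment or proposals other than the prior. Our optimal kernels use the likelihood, so they serve as benchmarks and are not likelihood-free algorithms.

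Section \ref{S:Reversible} contains the inequalities that hold in every model. Section \ref{S:Main} states the main theorem, which is proved in Sections \ref{S:Converse} and \ref{S:Construction}. Section \ref{S:Ball} treats exponential families, Section \ref{S:Examples} gives examples, and Section \ref{S:Conclusions} concludes. Standard likelihood estimates are proved in the appendix.

\section{Symmetric kernels and reversibility}\label{S:Reversible}

Let $\theta\in\Theta\subset\R^m$ have prior density $\pi$. Given $\theta$, the data $x\in\mathcal X$ have law $\PP_\theta$, from a dominated family. We write $M$ for the marginal law of the data and $p_x$ for the density of the posterior $P_x$. A \emph{kernel} is a measurable function $K:\mathcal X\times\mathcal X\to[0,1]$. Its acceptance probability and mean acceptance probability are
\[
a_K(x)=\int K(x,y)M(dy),\qquad \bar a(K)=\int a_K\,dM,
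\]
and we always assume $\bar a(K)>0$. When $a_K(x)>0$, the ABC posterior $P_x^K$ has density
\[
p_x^K(\theta)=\frac{1}{a_K(x)}\int K(x,y)p_y(\theta)M(dy).
\]
The kernel is \emph{symmetric} if $K(x,y)=K(y,x)$. It is \emph{$\delta$-accurate} if $H(P_x|P_x^K)\leq\delta$ whenever $a_K(x)>0$.

Our bounds on $\bar a(K)$ need less than $\delta$-accuracy. Define
\[
\nu(dx)=\frac{a_K(x)M(dx)}{\bar a(K)},\qquad
\err(K)=\iint|p_x^K(\theta)-p_x(\theta)|\,d\theta\,\nu(dx).
\]
By Pinsker's inequality, a $\delta$-accurate kernel has $\err(K)\leq\sqrt{2\delta}$.

\begin{remark}
The same bound on $\err(K)$ holds if only the $\nu$-average of the relative entropy is at most $\delta$. If its $M$-average is at most $\delta$ and $\int a_K^2\,dM\leq\Lambda\,\bar a(K)^2$, then the Cauchy--Schwarz inequality gives $\err(K)\leq\sqrt{2\Lambda\delta}$.
\end{remark}

Let $K$ be symmetric. Under $\mathbf P$, with expectation $\mathbf E$, let the pair $(X,Y)$ have law $K(x,y)M(dx)M(dy)/\bar a(K)$. This pair is exchangeable, with marginal $\nu$. Since $K\leq1$, every measurable set $\mathcal E$ satisfies
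\begin{equation}\label{Eq:Collision}
\bar a(K)\,\mathbf P((X,Y)\in\mathcal E)\leq (M\otimes M)(\mathcal E).
\end{equation}
Put $\cL F(x)=\mathbf E[F(Y)|X=x]-F(x)$, and let $\|\cdot\|$ be the norm of $L^1(\nu)$. Applied to $x\mapsto p_x(\theta)$, the operator $\cL$ gives $p_x^K(\theta)-p_x(\theta)$. Therefore
\begin{equation}\label{Eq:ErrGenerator}
\int_\Theta\|\cL p_\cdot(\theta)\|\,d\theta=\err(K).
\end{equation}

\begin{lemma}\label{L:Reversible}
Let $K$ be symmetric and $F\in L^1(\nu)$.
\begin{enumerate}
\item[(a)] For every bounded closed interval $J$,
\[
\mathbf E\left[(F(Y)-F(X))^2;\ F(X),F(Y)\in J\right]\leq\operatorname{length}(J)\,\|\cL F\|.
\]
\item[(b)] If $\lambda:\R\to\R$ is concave and Lipschitz, then $\|\cL\lambda(F)\|\leq2\operatorname{Lip}(\lambda)\|\cL F\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ be the projection of $F$ onto $J$, minus the midpoint of $J$. The product $(F(Y)-F(X))(G(Y)-G(X))$ is nonnegative, and it equals $(F(Y)-F(X))^2$ when both values lie in $J$. By exchangeability its mean is $-2\int G\,\cL F\,d\nu$. The claim follows because $2|G|\leq\operatorname{length}(J)$.

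(b) Jensen's inequality gives
\[
\cL\lambda(F)\leq\lambda(F+\cL F)-\lambda(F)\leq\operatorname{Lip}(\lambda)|\cL F|.
\]
The left side has $\nu$-mean zero, so its norm is twice the mean of its positive part.
\end{proof}

Part (a) already shows that the exponent $q/4$ is not an artifact of ellipses.

\begin{proposition}\label{P:ModelFree}
Let $\phi:\Theta\to[-1,1]^q$ be measurable. Suppose that, under $M$, the vector $\Phi(x)=\int\phi\,dP_x$ has a density $g\in L^2(\R^q)$. Then every symmetric kernel satisfies
\[
\bar a(K)\leq2\,\big(16q\err(K)\big)^{q/2}\int g^2 .
\]
In particular, $\bar a(K)=O(\delta^{q/4})$ uniformly over $\delta$-accurate symmetric kernels.
\end{proposition}

\begin{proof}
By (\ref{Eq:ErrGenerator}) and Lemma \ref{L:Reversible}(a), each coordinate of $\Phi(Y)-\Phi(X)$ has second moment at most $2\err(K)$. If $r^2>4q\err(K)$, this vector lies in $[-r,r]^q$ with probability at least $1/2$. Under $M\otimes M$, the difference $\Phi(y)-\Phi(x)$ has a density bounded by $\int g^2$. Hence (\ref{Eq:Collision}) gives $\bar a(K)\leq2(2r)^q\int g^2$.
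\end{proof}

\section{The optimal acceptance probability in regular models}\label{S:Main}

Proposition \ref{P:ModelFree} does not show the role of the sample size, to which we now turn. Let $x=(z_1,\dots,z_n)$ consist of independent observations with Lebesgue density $e^{l(z,\theta)}$ on a connected open set $\mathcal Z\subset\R^d$. For a multi-index $\beta$ of order $|\beta|$, the symbol $\partial^\beta$ denotes a derivative in the parameter.

\begin{condition}\label{C:Regular}
The set $\Theta\subset\R^m$ is a compact cube, on which $\pi$ is bounded and bounded away from zero. The function $l$ is $C^\infty$ on a neighborhood of $\mathcal Z\times\Theta$, and distinct points of $\Theta$ give distinct laws. For every $k$, the envelope
\[
B_k(z)=\max_{1\leq|\beta|\leq k}\ \max_{t\in\Theta}|\partial^\beta l(z,t)|
\]
satisfies $\sup_{\theta\in\Theta}\E_\theta e^{sB_k(z_1)}<\infty$ for some $s>0$.
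\end{condition}

\begin{condition}\label{C:Rank}
There is a set $I$ of nonzero multi-indices, containing all those of order one, with the following property. Put $I_j=\{\alpha\in I:|\alpha|\leq j\}$. For every $j\geq1$ and $t\in\Theta$, the functions $1$ and $\partial^\alpha l(\cdot,t)$, $\alpha\in I_j$, are a basis of the span of $1$ and $\partial^\beta l(\cdot,t)$, $1\leq|\beta|\leq j$.
\end{condition}

Let $d_j$ be the number of elements of $I$ of order $j$, and define $A(n,\delta)$ by (\ref{Eq:A}). Then $d_1=m$, and the Fisher information is positive definite. For $m=1$, we have $d_2=1$ exactly when Efron's statistical curvature is nonzero.

\begin{theorem}\label{T:Main}
Assume Conditions \ref{C:Regular} and \ref{C:Rank}, and fix $b>0$. There are positive constants $C,c,\delta_0,n_0$ such that the following hold for $n\geq n_0$ and $n^{-b}\leq\delta\leq\delta_0$.
\begin{enumerate}
\item[(i)] Every symmetric kernel with $\err(K)\leq\sqrt{2\delta}$, and in particular every $\delta$-accurate one, satisfies $\bar a(K)\leq CA(n,\delta)$.
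\item[(ii)] There is a pseudometric $\rho$ on the data sets such that $K=\mathbf 1\{\rho\leq1\}$ is $\delta$-accurate and $\bar a(K)\geq cA(n,\delta)$.
\item[(iii)] For each $\gamma\in(0,1)$ there are $c_\gamma,n_\gamma>0$ such that, if also $n\geq n_\gamma$, some $\delta$-accurate symmetric kernel has $a_K(x)\geq c_\gamma A(n,\delta)$ on a set of $M$-probability at least $1-\gamma$.
\end{enumerate}
\end{theorem}

By Markov's inequality, (i) gives $a_K(x)\leq CA(n,\delta)/\gamma$ with $M$-probability at least $1-\gamma$. Together with (iii), this identifies $1/A(n,\delta)$ as the optimal order of the number of simulations per draw for typical data. At $\delta=n^{-b}$ it equals $n^{\kappa(b)}$, where
\[
\kappa(b)=\frac m2+\frac14\sum_{j\geq1}d_j\,(b+1-j)_+ .
\]

\begin{corollary}\label{C:Dichotomy}
Assume Conditions \ref{C:Regular} and \ref{C:Rank}. If the model is an exponential family, that is,
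\begin{equation}\label{Eq:ExpFamily}
l(z,\theta)=\log\zeta(z)+\eta(\theta)\cdot s(z)-\psi(\theta),\qquad s:\mathcal Z\to\R^q,
\end{equation}
for some finite $q$, then $\kappa(b)\leq m/2+qb/4$. Otherwise $d_j\geq1$ for every $j$, and $\kappa(b)\geq m/2+b(b+1)/8$.
\end{corollary}

Thus, for a model in this class that is not an exponential family, no choice of distances gives a cost polynomial in $n$ and $1/\delta$. The corollary is proved in the appendix.

\subsection{Notation and likelihood estimates}
From now on $|\cdot|$ is the maximum norm on vectors, and $n$ is sufficiently large. The constants $C$ and $c$ may change from line to line. They never depend on $n$, $\delta$, $K$, the data or the points of $\Theta$.

Fix an integer $k\geq b+2$, let $q$ be the size of $I_k$, and put $h=n^{-1/2}$. Let $\ell_x(\theta)=\sum_i l(z_i,\theta)$. For $t\in\Theta$ and $1\leq|\beta|\leq k$, define
\[
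S_{t,\beta}(x)=h\sum_{i=1}^n\big(\partial^\beta l(z_i,t)-\E_t\partial^\beta l(z_1,t)\big),\qquad S_t=(S_{t,\alpha})_{\alpha\in I_k},
\]
\[
\sigma_\beta=h^{|\beta|-1},\qquad \eps_\beta=\min\big(1,\sqrt\delta/\sigma_\beta\big)^{1/2}.
\]
Then $\delta^{1/4}\leq\eps_\beta\leq1$ and $A(n,\delta)=h^m\prod_{\alpha\in I_k}\eps_\alpha$.

Let $\cG=\{x:\sum_iB_{k+1}(z_i)\leq C_0n\}$, where $C_0=1+\sup_\theta\E_\theta B_{k+1}(z_1)$. Since $nh^{k+1}\leq h\sqrt\delta$, Taylor's theorem gives, for $x\in\cG$ and $t+hu\in\Theta$,
\begin{equation}\label{Eq:Taylor}
\ell_x(t+hu)-\ell_x(t)=D_t(u)+\sum_{1\leq|\beta|\leq k}\sigma_\beta S_{t,\beta}(x)\frac{u^\beta}{\beta!}+O\big(h\sqrt\delta\,|u|^{k+1}\big),
\end{equation}
where the polynomial $D_t$ does not depend on $x$.

This expansion explains the theorem. For two individual posteriors to agree within the tolerance, $S_{t,\beta}$ should be matched to precision $\sqrt\delta/\sigma_\beta$. Averaging over an acceptance region allows the square root of this precision. The theorem says that no symmetric rule allows more.

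Finally, let $\mathcal Q$ be a family of at most $Ch^{-m}$ cubes $Q=t+h[0,1]^m\subset\Theta$ that cover $\Theta$, with almost every point in at most $2^m$ of them. We call $t$ the corner of $Q$.

\begin{lemma}\label{L:Standard}
There are $c_0>0$ and sets $\cG_t\subset\cG$, $t\in\Theta$, with the following properties.
\begin{enumerate}
\item[(a)] Outside a set of $M$-probability at most $Ce^{-cn}$, we have $x\in\cG$ and $P_x(Q)\geq2c_0$ for some $Q\in\mathcal Q$.
\item[(b)] If $|\theta-t|\leq h$, then $\PP_\theta(\cG_t^c)\leq Ce^{-cn}$, and $\E_\theta e^{s|S_t|}\leq C_s$ for each fixed $s>0$.
\item[(c)] If $x\in\cG_t$, $|S_t(x)|\leq L$ and $t+hu\in\Theta$, then
\[
-C_L(1+|u|^2)\leq\ell_x(t+hu)-\ell_x(t)\leq C_L-c|u|^2 .
\]
\item[(d)] Under $\PP_\theta$, the law of $S_t-\E_\theta S_t$ is $g_{\theta,t}(v)\,dv$ plus a positive measure of mass at most $Ce^{-cn}$. The function $g_{\theta,t}\geq0$ and its derivatives up to order two are bounded by $C(1+|v|)^{-q-1}$. For each fixed $L$, the function $g_{t,t}$ is bounded below on $[-L,L]^q$ by a positive constant.
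\item[(e)] Each $S_{t,\beta}$ is a linear combination, with bounded coefficients, of the $S_{t,\alpha}$ with $\alpha\in I_{|\beta|}$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. By (b) and (d), every box $R\subset\R^q$ with sides at least $n^{-k}$ satisfies
\begin{align}
\PP_\theta(S_t\in R)&\leq C\vol(R),\label{Eq:BoxUpper}\\
\PP_t(\cG_t\cap\{S_t\in R\})&\geq c_L\vol(R)\qquad\text{if }R\subset[-L,L]^q.\label{Eq:BoxLower}
\end{align}

\section{The bound over all symmetric kernels}\label{S:Converse}

Theorem \ref{T:Main}(i) is the case $r=\infty$ of the next proposition. Finite $r$ will be needed for the ball.

\begin{proposition}\label{P:Converse}
In the setting of Theorem \ref{T:Main}, let $K$ be symmetric with $\err(K)\leq\sqrt{2\delta}$. Let $r\in[\delta^{1/4},\infty]$ be such that $|S_t(x)-S_t(y)|\leq r$ for all $t$ whenever $K(x,y)>0$. Then
\[
\bar a(K)\leq Ch^m\prod_{\alpha\in I_k}\min(r,\eps_\alpha).
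\]
\end{proposition}

\begin{proof}
We may assume $\bar a(K)\geq h^m\delta^{q/4}$, since otherwise there is nothing to prove. Then $\nu\leq n^CM$, so the exceptional set in Lemma \ref{L:Standard}(a) has $\nu$-probability at most $1/16$. We write $\Delta F=F(Y)-F(X)$.

\emph{Step 1: the two posteriors share a cube.} By Lemma \ref{L:Reversible}(a) and (\ref{Eq:ErrGenerator}),
\[
\sum_{Q\in\mathcal Q}\mathbf E\big(P_Y(Q)-P_X(Q)\big)^2\leq\sum_{Q\in\mathcal Q}\int_Q\|\cL p_\cdot(\theta)\|\,d\theta\leq2^m\sqrt{2\delta}.
\]
If $\delta_0$ is small, the probability that one of these differences exceeds $c_0$ in absolute value is at most $1/8$. Hence, with probability at least $3/4$,
\begin{equation}\label{Eq:CommonCube}
X,Y\in\cG\quad\text{and}\quad P_X(Q),P_Y(Q)\geq c_0\ \text{ for some }Q\in\mathcal Q.
\end{equation}

\emph{Step 2: recovering $S_t$ from the posterior.} For $Q\in\mathcal Q$ with corner $t$ and an integer $i\geq1$, let
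\[
E_{Q,i}=\{x\in\cG:\ P_x(Q)\geq c_0,\ |S_t(x)|\leq i\}.
\]
The score has mean zero, so $h\nabla\ell_x(t)$ is a subvector of $S_t(x)$. On $\cG$ the Hessian of $\ell_x$ is $O(n)$. Thus, for $x\in E_{Q,i}$, the function $\log p_x$ oscillates by at most $Ci$ on $Q$. Since $P_x(Q)\geq c_0$, there is a constant $C_1\geq1$ such that
\begin{equation}\label{Eq:DensityFloor}
h^mp_x\geq e^{-C_1i}\ \text{ on }Q,\qquad x\in E_{Q,i}.
\end{equation}

Let $\lambda_i$ equal the logarithm on $[e^{-C_1i},\infty)$, and continue it to the left by its tangent line. This function is concave, with Lipschitz constant $e^{C_1i}$. For $\alpha\in I_k$, choose a polynomial $\varphi_\alpha$ such that
\[
\int_{[0,1]^m}\varphi_\alpha(u)\frac{u^\beta}{\beta!}\,du=\mathbf 1\{\alpha=\beta\},\qquad0\leq|\beta|\leq k.
\]
This is possible because the monomials are linearly independent. For every data set $x$, define
\[
F_{Q,i,\alpha}(x)=\int_{[0,1]^m}\varphi_\alpha(u)\,\lambda_i\big(h^mp_x(t+hu)\big)\,du .
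\]
This is a bounded function of $x$. By Fubini's theorem, Lemma \ref{L:Reversible}(b) and (\ref{Eq:ErrGenerator}),
\begin{equation}\label{Eq:LF}
\sum_Q\|\cL F_{Q,i,\alpha}\|\leq Ce^{C_1i}\sum_Q\int_Q\|\cL p_\cdot(\theta)\|\,d\theta\leq Ce^{C_1i}\sqrt\delta .
\end{equation}
On $E_{Q,i}$ we may replace $\lambda_i$ by the logarithm, by (\ref{Eq:DensityFloor}). The normalizing constant of $p_x$ then drops out, because $\int\varphi_\alpha=0$. From (\ref{Eq:Taylor}) we obtain
\begin{equation}\label{Eq:FisS}
F_{Q,i,\alpha}(x)=f_{Q,\alpha}+\sigma_\alpha S_{t,\alpha}(x)+O(\sqrt\delta),\qquad x\in E_{Q,i},
\end{equation}
where $f_{Q,\alpha}$ does not depend on $x$ and the error is uniform in $i$.

\emph{Step 3: accepted pairs have close statistics.} Consider first an index $\alpha$ with $\sqrt\delta\leq\sigma_\alpha$, so that $\sqrt\delta=\sigma_\alpha\eps_\alpha^2$. By (\ref{Eq:FisS}), the values of $F_{Q,i,\alpha}$ on $E_{Q,i}$ lie in an interval of length $Ci\sigma_\alpha$. Lemma \ref{L:Reversible}(a) and (\ref{Eq:LF}) give
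\[
\sum_Q\mathbf E\big[(\Delta F_{Q,i,\alpha})^2;\ X,Y\in E_{Q,i}\big]\leq Cie^{C_1i}\sigma_\alpha^2\eps_\alpha^2 .
\]
Therefore the probability that, for some $Q$, some $i$ and some such $\alpha$,
\[
X,Y\in E_{Q,i}\quad\text{and}\quad|\Delta F_{Q,i,\alpha}|>\Lambda e^{C_1i}\sigma_\alpha\eps_\alpha
\]
is at most $C\Lambda^{-2}\sum_iie^{-C_1i}$. Fix $\Lambda$ so that this is at most $1/4$. Outside this event, (\ref{Eq:FisS}) shows that for all $Q$ and $i$,
\begin{equation}\label{Eq:Close}
X,Y\in E_{Q,i}\quad\Longrightarrow\quad|\Delta S_{t,\alpha}|\leq Ce^{C_1i}\eps_\alpha .
\end{equation}
For the remaining indices $\eps_\alpha=1$, and (\ref{Eq:Close}) holds because $|\Delta S_{t,\alpha}|\leq2i$.

\emph{Step 4: close pairs are rare.} Let $\mathcal E_Q$ be the set of pairs $(x,y)$ such that $P_x(Q),P_y(Q)\geq c_0$ and
\[
|S_{t,\alpha}(y)-S_{t,\alpha}(x)|\leq C_2e^{C_1|S_t(x)|}\min(r,\eps_\alpha)\qquad\text{for all }\alpha\in I_k .
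\]
With probability at least $1/2$, both (\ref{Eq:CommonCube}) and (\ref{Eq:Close}) hold. In that case take $Q$ from (\ref{Eq:CommonCube}) and the least $i$ with $X,Y\in E_{Q,i}$, so that $i\leq1+\max(|S_t(X)|,|S_t(Y)|)$. For a large enough constant $C_2$, one of the pairs $(X,Y)$ and $(Y,X)$ then lies in $\mathcal E_Q$. By exchangeability and (\ref{Eq:Collision}),
\[
\bar a(K)\leq4\sum_Q(M\otimes M)(\mathcal E_Q).
\]
Bayes' formula reads $P_x(Q)M(dx)=\int_Q\PP_\theta(dx)\pi(\theta)\,d\theta$. It follows that
\[
(M\otimes M)(\mathcal E_Q)\leq c_0^{-2}\int_Q\int_Q(\PP_\theta\otimes\PP_{\theta'})(\mathcal E_Q)\,\pi(\theta)\pi(\theta')\,d\theta\,d\theta' .
\]
We apply (\ref{Eq:BoxUpper}) to $y$ with $x$ fixed, and then Lemma \ref{L:Standard}(b) to $x$. This gives
\[
(\PP_\theta\otimes\PP_{\theta'})(\mathcal E_Q)\leq C\,\E_\theta e^{qC_1|S_t|}\prod_\alpha\min(r,\eps_\alpha)\leq C\prod_\alpha\min(r,\eps_\alpha).
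\]
Each of the at most $Ch^{-m}$ cubes thus contributes at most $Ch^{2m}\prod_\alpha\min(r,\eps_\alpha)$, which proves the proposition.
\end{proof}

\section{Ellipses attain the bound}\label{S:Construction}

We build an elliptical kernel around each point $t\in\Theta$ and then combine these kernels. Fix an integer $L\geq1$. The constants in this section may depend on $L$.

To meet the tolerance for every data set, we first remove irregularities and edge effects from the law of $S_t$. Divide $[-L,L)^q$ into half-open cubes $R$ of side $n^{-k}$, and let $E_R=\cG_t\cap\{S_t\in R\}$. By (\ref{Eq:BoxLower}), there is a function $\chi_t:\mathcal X\to[0,1]$ that vanishes outside $\bigcup_RE_R$ and satisfies
\[
\E_t[\chi_t;E_R]=c_L\vol(R)\qquad\text{for every }R.
\]
We shall use two choices. Since $\PP_t$ has no atoms, $\chi_t$ can be an indicator. It can also be constant on each $E_R$, in which case $\chi_t\geq c$ on $\bigcup_RE_R$ by (\ref{Eq:BoxUpper}).

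The measure $\chi_t\PP_t$ has no atoms either. Hence there is a measurable map $\tilde S_t$ that sends each $E_R$ into the interior of $R$ and carries $\chi_t\PP_t$ to $c_L$ times Lebesgue measure on $(-L,L)^q$. In particular, $|\tilde S_t-S_t|\leq n^{-k}$. Let $W_t=\artanh(\tilde S_t/L)$, coordinate by coordinate. The image of $\chi_t\PP_t$ under $W_t$ has density
\[
g(w)=c_LL^q\prod_{\alpha\in I_k}\sech^2w_\alpha ,\qquad w\in\R^q .
\]
The partial derivatives of $\log g$ are bounded by $2$. Define the symmetric kernel
\[
K_t(x,y)=\chi_t(x)\chi_t(y)\,\mathbf 1\Big\{\sum_{\alpha\in I_k}\Big(\frac{W_{t,\alpha}(y)-W_{t,\alpha}(x)}{\eps_\alpha}\Big)^2\leq1\Big\}.
\]

\begin{lemma}\label{L:Local}
Let $n^{-b}\leq\delta\leq1$. If $\chi_t(x)>0$, then
\[
a_{K_t}(x)\geq c\,\chi_t(x)\,g(W_t(x))\,A(n,\delta)\qquad\text{and}\qquad H(P_x|P_x^{K_t})\leq C\delta .
\]
\end{lemma}

\begin{proof}
If $\chi_t(y)>0$, Lemma \ref{L:Standard}(c) gives
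\begin{equation}\label{Eq:Marginal}
\frac{dM}{d\PP_t}(y)=\int_\Theta e^{\ell_y(\theta)-\ell_y(t)}\pi(\theta)\,d\theta\geq ch^m .
\end{equation}
The ellipse around $W_t(x)$ has volume $c\prod_\alpha\eps_\alpha$, and $g\geq e^{-2q}g(W_t(x))$ on it. This proves the first claim.

For the second, let $\E^x$ denote expectation over $y$ with law proportional to $K_t(x,y)\PP_t(dy)$. The vector $v=W_t(y)-W_t(x)$ has density proportional to $g(W_t(x)+v)$ on the centered ellipse. Changing the sign of $v_\alpha$ preserves the ellipse and changes this density by a factor of at most $e^{4\eps_\alpha}$. Hence $|\E^xv_\alpha|\leq C\eps_\alpha^2$.

Put $\Delta_\beta=S_{t,\beta}(y)-S_{t,\beta}(x)$. Since $n^{-k}\leq\eps_\alpha^2$, we have
\[
\Delta_\alpha=L\sech^2(W_{t,\alpha}(x))\,v_\alpha+O(\eps_\alpha^2),\qquad\alpha\in I_k .
\]
The numbers $\eps_\beta$ are nondecreasing in $|\beta|$, so Lemma \ref{L:Standard}(e) yields
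\begin{equation}\label{Eq:Moments}
|\Delta_\beta|\leq C\eps_\beta,\qquad|\E^x\Delta_\beta|\leq C\eps_\beta^2,\qquad1\leq|\beta|\leq k .
\end{equation}

Write $\theta=t+hu$, and set
\[
V(u)=\ell_y(\theta)-\ell_y(t)-\ell_x(\theta)+\ell_x(t),\qquad\Psi(u)=\E^xe^{V(u)} .
\]
As a function of $\theta$, the ABC likelihood $\int K_t(x,y)\PP_\theta(dy)$ is proportional to $e^{\ell_x(\theta)}\Psi(u)$. Therefore
\begin{equation}\label{Eq:HPsi}
H(P_x|P_x^{K_t})=\log\int\Psi\,dP_x-\int\log\Psi\,dP_x\leq\int(\Psi-1-\log\Psi)\,dP_x .
\end{equation}
Let $\tilde p$ be the density of $u$ under $P_x$. By (\ref{Eq:Marginal}), $\tilde p(u)\leq Ce^{\ell_x(\theta)-\ell_x(t)}$. Applying Lemma \ref{L:Standard}(c) to both $x$ and $y$, we find
\[
\tilde p(u)\,(1+\Psi(u))\leq Ce^{-c|u|^2},\qquad|\log\Psi(u)|\leq C(1+|u|^2).
\]
So the region $|u|>\log n$ contributes at most $Ce^{-c(\log n)^2}\leq\delta$ to the right side of (\ref{Eq:HPsi}).

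Now let $|u|\leq\log n$. We have $\sigma_\beta\eps_\beta^2\leq\sqrt\delta$ for all $\beta$, and $\sigma_\beta\eps_\beta\leq h^{1/2}\delta^{1/4}$ when $|\beta|\geq2$. From (\ref{Eq:Taylor}) and (\ref{Eq:Moments}) we get
\[
|V(u)|\leq C\delta^{1/4}(1+|u|),\qquad|\E^xV(u)|\leq C\sqrt\delta\,(1+|u|)^k .
\]
Consequently $\Psi\geq e^{-C(1+|u|)}$ and
\[
|\Psi-1|\leq|\E^xV|+\E^x\big[V^2e^{|V|}\big]\leq C\sqrt\delta\,e^{C|u|}.
\]
Since $\Psi-1-\log\Psi\leq(\Psi-1)^2/\Psi$, this region contributes at most $C\delta\int e^{C|u|-c|u|^2}du\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(ii) and (iii)]
It is enough to construct $C\delta$-accurate kernels. Indeed, we may then use the construction with $b+1$ in place of $b$ and $\delta/C$ in place of $\delta$, which changes $A(n,\delta)$ by a bounded factor.

Suppose that $\chi_t(x)>0$ and $\chi_{t'}(x)>0$. Adding the upper bounds of Lemma \ref{L:Standard}(c) for $\ell_x(t')-\ell_x(t)$ and $\ell_x(t)-\ell_x(t')$ gives
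\begin{equation}\label{Eq:Overlap}
|t-t'|\leq C_3h .
\end{equation}

For (ii), take $L=1$ and let each $\chi_t$ be an indicator. Choose at least $ch^{-m}$ points $t\in\Theta$ at mutual distances greater than $C_3h$. The sets $\{\chi_t=1\}$ are then disjoint. For $x,y$ in the same set, put
\[
\rho(x,y)^2=\min\Big(4,\ \sum_\alpha\eps_\alpha^{-2}\big(W_{t,\alpha}(y)-W_{t,\alpha}(x)\big)^2\Big).
\]
For all other pairs, put $\rho(x,y)=2\cdot\mathbf 1\{x\neq y\}$. This is a pseudometric, and $K=\mathbf 1\{\rho\leq1\}$ equals $\sum_tK_t$ off the diagonal. As $M$ has no atoms, Lemma \ref{L:Local} shows that $K$ is $C\delta$-accurate. Together with (\ref{Eq:Marginal}), it also gives
\[
\bar a(K)\geq\sum_tc\,h^mA(n,\delta)\int g^2\geq cA(n,\delta).
\]

For (iii), let $\chi_t$ be constant on each $E_R$, and let $t$ range over the corners of the cubes in $\mathcal Q$. By (\ref{Eq:Overlap}), there is a constant $N$ such that each $x$ has $\chi_t(x)>0$ for at most $N$ corners. Thus $K=N^{-1}\sum_tK_t$ is a symmetric kernel. The measure $P_x^K$ is a mixture of the $P_x^{K_t}$, so $K$ is $C\delta$-accurate by convexity of relative entropy.

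By Lemma \ref{L:Standard}(b), we can choose $L=L(\gamma)$ so that $\cG_t\cap\{|S_t|\leq L/2\}$ has $\PP_\theta$-probability at least $1-\gamma$ whenever $\theta$ lies in the cube with corner $t$. The union of these events therefore has $M$-probability at least $1-\gamma$. On each of them $\chi_t$ and $g(W_t)$ are bounded below, so $a_K\geq c_\gamma A(n,\delta)$ by Lemma \ref{L:Local}.
\end{proof}

\section{Exponential families: the best distance against the ball}\label{S:Ball}

We return to the comparison made in \cite{Spil}. Suppose that (\ref{Eq:ExpFamily}) holds with $q=\sum_jd_j$ statistics. The proof of Corollary \ref{C:Dichotomy} shows that this is the minimal number. Put $T(x)=n^{-1}\sum_is(z_i)$, and let
\[
K^{(r)}(x,y)=\mathbf 1\{\|T(x)-T(y)\|_2\leq hr\}
\]
be the kernel of the Euclidean ball of radius $hr$.

\begin{proposition}\label{P:Ball}
For such a family, in the setting of Theorem \ref{T:Main},
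\[
\sup\big\{\bar a(K^{(r)}):\ r>0,\ \err(K^{(r)})\leq\sqrt{2\delta}\big\}\asymp n^{-m/2}\delta^{q/4},
\]
where $\asymp$ means equality up to constant factors. Hence, under the constraint $\err(K)\leq\sqrt{2\delta}$, the best symmetric kernel improves on the best ball by a factor of order
\[
\prod_{j\geq2}\min(n^{j-1},1/\delta)^{d_j/4}.
\]
\end{proposition}

This factor is $1$ when $q=m$. When $q>m$, it increases with $n$ up to the value $\delta^{-(q-m)/4}$, which it takes for all $n\geq1/\delta$.

\begin{proof}
Choose $k$ so large that $I_k=I$. The span of $1,s_1,\dots,s_q$ contains every $\partial^\alpha l(\cdot,t)$, $\alpha\in I$. By counting dimensions, these $q+1$ functions are linearly independent, $\eta$ is smooth, and
\[
S_t-\E_\theta S_t=\Gamma_t\,(T-\E_\theta T)/h
\]
with invertible matrices $\Gamma_t$ that are continuous in $t$. The map $\mu(\theta)=\E_\theta T$ is Lipschitz; see the beginning of the appendix. Moreover, $(\eta(\theta)-\eta(\theta'))\cdot(\mu(\theta)-\mu(\theta'))$ is the symmetrized relative entropy for one observation. It is at least $c|\theta-\theta'|^2$, by identifiability, positivity of the Fisher information and compactness. Hence $|\mu(\theta)-\mu(\theta')|\geq c|\theta-\theta'|$.

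Let $\tilde r=\min(r,1)$. By Chebyshev's inequality, $T$ lies within $Ch$ of $\mu(\Theta)$ with $M$-probability at least $1/2$. This neighborhood can be divided into at most $Ch^{-m}\tilde r^{-q}$ pieces of Euclidean diameter at most $hr$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{Eq:BallLower}
\bar a(K^{(r)})\geq ch^m\tilde r^{\,q}.
\end{equation}
If $\err(K^{(r)})\leq\sqrt{2\delta}$, Proposition \ref{P:Converse} applies with $\max(Cr,\delta^{1/4})$ in place of $r$, and
\[
\bar a(K^{(r)})\leq Ch^m\delta^{m/4}\max(\tilde r,\delta^{1/4})^{q-m}.
\]
Comparing the two bounds gives $\tilde r\leq C\delta^{1/4}$, and then $\bar a(K^{(r)})\leq Ch^m\delta^{q/4}$.

Conversely, let $r\leq1$. By Lemma \ref{L:Standard}(d), the law of $T$ under $\PP_\theta$ is, up to mass $Ce^{-cn}$, given by a function $f_\theta$ with
\[
f_\theta(\tau)\leq Ch^{-q}\big(1+|\tau-\mu(\theta)|/h\big)^{-q-1},\qquad\int|\nabla^2f_\theta|\leq Ch^{-2}.
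\]
Since $\mu$ is bi-Lipschitz and $q\geq m$, the mixture $\bar f=\int f_\theta\,\pi(\theta)\,d\theta$ is at most $Ch^{m-q}$. Let $U$ be the uniform law on the centered ball of radius $hr$, and let $\omega$ be the volume of this ball. As $U$ has mean zero, $\int|U*f_\theta-f_\theta|\leq Cr^2$. The posterior depends on the data only through $T$, so
\begin{align*}
\bar a(K^{(r)})\err(K^{(r)})
&\leq\omega\iint\big|\bar f\,(U*f_\theta)-f_\theta\,(U*\bar f)\big|\,\pi(\theta)\,d\tau\,d\theta+Ce^{-cn}\\
&\leq2\omega\,\sup\bar f\ \sup_\theta\int|U*f_\theta-f_\theta|+Ce^{-cn}\\
&\leq Ch^mr^{q+2}+Ce^{-cn}.
\end{align*}
Take $r$ to be a small constant times $\delta^{1/4}$. By (\ref{Eq:BallLower}), we get $\err(K^{(r)})\leq\sqrt{2\delta}$ and $\bar a(K^{(r)})\geq ch^m\delta^{q/4}$. The last assertion follows from Theorem \ref{T:Main} on dividing $A(n,\delta)$ by $h^m\delta^{q/4}$.
\end{proof}

\section{Examples}\label{S:Examples}

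In each example the parameter ranges over a compact cube in its natural domain, with a prior as in Condition \ref{C:Regular}.

\subsection{The normal family}
Let both the mean and the variance be unknown. All parameter derivatives of $l$ are quadratic polynomials in $z$, and the first derivatives span these modulo constants. Both conditions hold, with $d_1=2$ and $d_j=0$ for $j\geq2$. Thus
\[
A(n,\delta)=n^{-1}\sqrt\delta,\qquad\kappa(b)=1+b/2 .
\]
In the sense of Proposition \ref{P:Ball}, no symmetric kernel on the full data improves on the ball by more than a constant that is independent of $n$ and $\delta$.

\subsection{The Cauchy family}
With location $\theta_1$ and scale $\theta_2$, put $w=\theta_1+\mathrm i\theta_2$. Up to an additive constant,
\[
l(z,\theta)=\log\theta_2-2\operatorname{Re}\log(z-w).
\]
Modulo constants, each derivative of order $j$ is a nonzero multiple of the real or the imaginary part of $(z-w)^{-j}$. The indices $(j,0)$ and $(j-1,1)$ give one of each. These functions are bounded. By uniqueness of partial fractions, they are linearly independent together with $1$. Both conditions hold, with $d_j=2$ for all $j$, and
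\[
\kappa(b)=1+\frac{b(b+1)}4,\qquad b=1,2,\dots
\]
At the tolerances $n^{-1},n^{-2},n^{-3},n^{-4}$, the optimal costs are of order $n^{3/2},n^{5/2},n^4,n^6$. For the normal family they are $n^{3/2},n^2,n^{5/2},n^3$. If the Cauchy scale is known, then $d_j=1$ for all $j$, and $\kappa(b)=1/2+b(b+1)/8$ for integer $b$. So the second bound of Corollary \ref{C:Dichotomy} is attained.

\subsection{A curved family, and the need for symmetry}\label{S:Circle}
Let $z$ be bivariate normal with identity covariance and mean $\mu(\theta)=(\cos\theta,\sin\theta)$, where $\theta\in[0,1]$. Here $d_1=d_2=1$, $q=2$, and $T$ is the sample mean. The gain over the ball is of order $\min(n,1/\delta)^{1/4}$, and $\kappa(b)=1/4+b/2$ for $b\geq1$.

Now consider the asymmetric kernel
\[
K(x,y)=\exp\Big(\frac n2\Big[\|T(y)\|_2^2-\big(\|T(x)\|_2+\tfrac1n\big)^2\Big]\Big)\,\mathbf 1\big\{\|T(y)-T(x)\|_2\leq\tfrac1n\big\},
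\]
which takes values in $[0,1]$. The density of $T$ is a constant times $\exp(-\frac n2\|\tau\|_2^2+n\tau\cdot\mu(\theta))$. As a function of $\theta$, the ABC likelihood is therefore proportional to
\[
e^{nT(x)\cdot\mu(\theta)}\int_{\|v\|_2\leq1/n}e^{nv\cdot\mu(\theta)}\,dv .
\]
By rotation invariance the integral does not depend on $\theta$; this is the classical mean value property of the equation $\Delta u=n^2u$. Hence $P_x^K=P_x$ for every $x$.

On its support, $K\geq\exp(-2\|T(x)\|_2-2)$. The covering argument for (\ref{Eq:BallLower}) uses only bounded values of $T$, so with $r=h$ it gives $\bar a(K)\geq cn^{-3/2}$. This is of larger order than $A(n,n^{-b})$ when $b>5/2$. Theorem \ref{T:Main}(i) is thus false without symmetry.

\section{Conclusions}\label{S:Conclusions}

For regular models of constant rank and polynomially small tolerances, the dimensions $d_j$ determine the order of the cost of the best symmetric acceptance rule. Ellipses, as used in \cite{Spil}, are optimal up to a constant once they are applied to the right statistics with the semi-axes $\eps_\alpha$. When $\delta\geq1/n$, only the $m$ score directions affect the order of the cost. This agrees with the usual advice to take as many summaries as parameters \cite{FP,LF1}. Each further factor $1/n$ in the tolerance brings in the next order of derivatives, and the process stops only in exponential families.

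We have not identified the leading constant, nor treated models whose ranks vary with the parameter. It would also be useful to know whether a distance learned from simulations alone can attain (\ref{Eq:A}) at a reasonable training cost.

\appendix
\section{Proofs of the auxiliary results}

By Condition \ref{C:Regular}, products of derivatives of $l$ are uniformly integrable over $\Theta$. Their expectations are therefore jointly continuous in the sampling parameter and in the point of differentiation. The bound $e^{l(z,\theta')}\leq e^{l(z,\theta)+m|\theta'-\theta|B_1(z)}$ justifies differentiation under the integral sign. It follows that the score has mean zero, that the mean Hessian is minus the Fisher information, and that $\theta\mapsto\E_\theta\partial^\beta l(z_1,t)$ is Lipschitz uniformly in $t$.

\begin{proof}[Proof of Lemma \ref{L:Standard}]
The functions $l(z,\theta)-l(z,t)$ and $\nabla^2l(z,\theta)$ are bounded by $CB_3(z)$ and are Lipschitz in $\theta$ with constant $CB_3(z)$. Apply Chernoff's bound to $B_{k+1}$, and to these functions on a finite net. With $\PP_t$-probability at least $1-Ce^{-cn}$, we then have $x\in\cG$, and both $n^{-1}(\ell_x(\theta)-\ell_x(t))$ and $n^{-1}\nabla^2\ell_x(\theta)$ are within any prescribed constant of their means, for all $\theta\in\Theta$.

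The first mean is negative for $\theta\neq t$, and the second is negative definite at $\theta=t$. By compactness, there are $r_0,c_1>0$ such that the set $\cG_t$ of those $x\in\cG$ with
\begin{equation}\label{Eq:Good}
\begin{aligned}
\nabla^2\ell_x(\theta)&\preceq-c_1n\,\mathrm{Id}&&\text{for }\theta\in\Theta,\ |\theta-t|\leq r_0,\\
\ell_x(\theta)&\leq\ell_x(t)-c_1n&&\text{for }\theta\in\Theta,\ |\theta-t|>r_0
\end{aligned}
\end{equation}
satisfies $\PP_t(\cG_t^c)\leq Ce^{-cn}$ uniformly in $t$.

(a) It suffices to show that every $x\in\cG_t$ has a cube of posterior mass at least $2c_0$. Let $D=\{\theta\in\Theta:|\theta-t|\leq r_0\}$. Since $\ell_x$ is $Cn$-Lipschitz, $\int_De^{\ell_x}\geq cn^{-m}e^{\ell_x(t)}$. By (\ref{Eq:Good}), the set $D$ carries at least half of $\int_\Theta e^{\ell_x}$.

The Brascamp--Lieb inequality \cite{BL} implies that a probability density $e^{-G}$ on a convex set, with $\nabla^2G\succeq a\,\mathrm{Id}$, has covariance at most $a^{-1}\mathrm{Id}$. By Chebyshev's inequality, half of $\int_De^{\ell_x}$ therefore comes from a ball of radius $Ch$. This ball meets a bounded number of cubes of $\mathcal Q$. The claim follows because $\pi$ is bounded above and below.

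(b) If $|\theta-t|\leq h$, then $d\PP_\theta/d\PP_t\leq e^{C\sqrt n}$ on $\cG$. Hence
\[
\PP_\theta(\cG_t^c)\leq\PP_\theta(\cG^c)+e^{C\sqrt n}\,\PP_t(\cG_t^c)\leq Ce^{-cn}.
\]
Also $|\E_\theta S_t|\leq C\sqrt n\,|\theta-t|\leq C$. Each coordinate of $S_t-\E_\theta S_t$ is $h$ times a sum of $n$ independent centered variables $\xi$ with a uniformly bounded exponential moment. For large $n$ these satisfy $\E_\theta e^{\pm sh\xi}\leq e^{Cs^2/n}$, which gives the second claim.

(c) We have $|h\nabla\ell_x(t)|\leq L$. The lower bound follows from Taylor's theorem, since the Hessian is $O(n)$ on $\cG$. The upper bound follows from (\ref{Eq:Good}), using $|u|^2\leq Cn$ when $h|u|>r_0$.

(d) We use the classical splitting method; see for example \cite{BC}. Put $\xi_t(z)=(\partial^\alpha l(z,t))_{\alpha\in I_k}$, and fix $t_0\in\Theta$. As $z$ varies, the partial derivatives of $\xi_{t_0}$ with respect to $z$ span $\R^q$. Otherwise a nontrivial linear combination of its coordinates would be constant on the connected set $\mathcal Z$, contrary to Condition \ref{C:Rank}. Hence the map $(z_1,\dots,z_q)\mapsto\sum_{i\leq q}\xi_{t_0}(z_i)$ has rank $q$ at some point.

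The sampling density is positive and continuous. By the inverse function theorem with parameters, the law of $\sum_{i\leq q}\xi_t(z_i)$ under $\PP_\theta$ dominates a positive multiple of the uniform law on some cube, for all $\theta\in\Theta$ and all $t$ near $t_0$. By compactness, the multiple and the side length can be taken the same for all $t$.

Divide the sample into blocks of size $q$, leaving fewer than $q$ observations over, and generate each block sum from the resulting mixture. Except with probability $Ce^{-cn}$, the number $N$ of blocks drawn from the uniform component is at least $c_2n$, for some $c_2>0$. Write $S_t-\E_\theta S_t=U+U'$, where $U$ is $h$ times the sum of the $N$ centered uniform vectors. Given $N$, the two terms are independent. Moreover $\E|U'|^{q+1}\leq C$, because the same bound holds for $U$ and for $U+U'$.

For $c_2n\leq N\leq n$, the conditional density $u_N$ of $U$ and its derivatives up to order two are bounded by $C(1+|v|)^{-q-1}$. This is the standard local limit estimate for sums of uniform variables, obtained by Fourier inversion. Put
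\[
g_{\theta,t}(v)=\E\big[u_N(v-U');\ N\geq c_2n\big].
\]
The required upper bounds follow from $1+|v|\leq(1+|v-U'|)(1+|U'|)$.

Finally, along any sequence $n\to\infty$ and $t_n\to t$, Lyapunov's central limit theorem shows that the law of $S_{t_n}$ under $\PP_{t_n}$ tends to the normal law with covariance $\Sigma_t=\operatorname{Cov}_t(\xi_t(z_1))$. This matrix is positive definite by Condition \ref{C:Rank}. The functions $g_{t_n,t_n}$ are equicontinuous, so they converge locally uniformly to the normal density. Compactness of $\Theta$ gives the lower bound.

(e) Condition \ref{C:Rank} expresses $\partial^\beta l(\cdot,t)$ as a constant plus a linear combination of the $\partial^\alpha l(\cdot,t)$, $\alpha\in I_{|\beta|}$. Centering removes the constant. The vector of coefficients is $\Sigma_t^{-1}\operatorname{Cov}_t(\xi_t(z_1),\partial^\beta l(z_1,t))$, which is continuous in $t$.
\end{proof}

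\begin{proof}[Proof of Corollary \ref{C:Dichotomy}]
Under (\ref{Eq:ExpFamily}), all parameter derivatives of $l$ lie in the span of $1,s_1,\dots,s_q$. So $\sum_jd_j\leq q$, which gives the first claim.

Suppose next that $d_{j+1}=0$ for some $j\geq1$. Let $\Xi_t(z)$ be the vector with entries $1$ and $\partial^\alpha l(z,t)$, $\alpha\in I_j$. Then $\partial_{t_i}\Xi_t(z)=G_i(t)\Xi_t(z)$, with matrices $G_i(t)$ that do not depend on $z$. They are continuous in $t$, as in part (e) above. Solving this linear system along segments from a fixed point $t_0$ shows that $\Xi_t(z)$ is a matrix, independent of $z$, times $\Xi_{t_0}(z)$. The gradient of $l$ is a subvector of $\Xi_t$. Integrating it shows that $l(z,\theta)-l(z,t_0)$ is a linear combination of the entries of $\Xi_{t_0}(z)$. The model is thus an exponential family with $d_1+\dots+d_j$ statistics.

For any other model we therefore have $d_j\geq1$ for all $j$. The function $b\mapsto\sum_{j\geq1}(b+1-j)_+$ interpolates the convex function $b(b+1)/2$ linearly between integers, so it is at least $b(b+1)/2$. This gives the second claim.
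\end{proof}

\end{document}
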